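# Exact Feature Selection by the Standard Support Vector Machine in Diverging Model Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse penalties and information criteria for the support vector machine (SVM) are motivated by the belief that the standard SVM gives weight to every feature it is offered. Zhang et al. (2016) designed a penalty to offset the resulting overfitting when the margin has a bounded density. We ask when the belief is true. It fails when the population margin has positive probability, as it does for generic discrete relevant features. We find an explicit constant $\delta^*$ with the following property. Given $n$ observations and $p\sim\delta n$ additional independent sub-Gaussian features, the standard SVM uses none of them if $\delta<\delta^*$, and all but $o(p)$ of them if $\delta>\delta^*$. We also find a sharp constant $R^*$ for a search over all models containing at most $M$ of $p$ noise features. If $M\log(p/M)/n$ tends to a limit below $R^*$, every overfitted model returns exactly the oracle fit, and an information criterion with an arbitrarily small positive penalty is consistent. Above $R^*$, some overfitted model lowers the sum of slack variables by order $n$. Neither constant depends on the shape of the noise distribution.

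**Keywords:** Diverging Model Spaces, Feature Selection, Information Criterion, Phase Transition, Support Vector Machines

## 1. Introduction

This paper concerns the linear support vector machine (SVM) for two classes. Its quadratic penalty shrinks coefficients but is not designed to remove them. One therefore expects every irrelevant feature to receive a small nonzero weight and to lower the training loss slightly. In applications with many candidate features, such as genotype data, these effects would accumulate. Our aim is to determine when they occur at all.

The usual remedies are a sparsity penalty (Bradley and Mangasarian, 1998; Zhu et al., 2004) or an information criterion. Claeskens et al. (2008) added a penalty of $\log n$ per feature to the sum of slack variables. Zhang et al. (2016) proved that a larger penalty is consistent over models of size $O(n^\kappa)$, $\kappa<1/2$, when $\log p=O(n^\gamma)$ with $\gamma<(1-2\kappa)/5$. Kim and Jeon (2016) treated a general class of quadratically supported risks. The SVM theory builds on Koo et al. (2008) and assumes a bounded density at the kink of the hinge loss. Discrete features violate this assumption, because the population solution places whole categories of observations on the kink.

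Some exact effects of the kink are known. Rifkin et al. (1999) characterized the data sets for which all SVM slopes vanish. Hardin et al. (2004) studied zero weights in the infinite-sample limit and showed that relevant features can receive them. Shapiro and Homem-de-Mello (2000) showed that sample versions of finitely supported piecewise linear programs of fixed dimension are eventually exact. In proportional dimension, Liu (2019) and Kammoun and Alouini (2020) obtained precise asymptotics for SVMs with Gaussian features. The closest threshold results concern $\ell_1$ decoding and random convex programs (Candès and Tao, 2005; Amelunxen et al., 2014). Oymak and Tropp (2018) proved their universality for symmetric entries. We are not aware of a result that determines how many features the standard SVM uses as the dimension diverges.

In this paper we obtain two sharp thresholds. The first concerns a single fit. The fraction of additional features that the SVM uses jumps from zero to one at an explicit value of $p/n$. These features may be discrete, asymmetric and weakly informative. Below the threshold, with discrete relevant features, the estimation error is exactly zero with probability tending to one. The second threshold concerns all overfitted models at once and allows any $\log p=o(n)$. It gives the largest model space in which the uniform rate $\sqrt{|S|\log(p)/n}$ of Zhang et al. (2016) is replaced by exact agreement with the oracle fit.

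Section 2 defines the two constants, and Section 3 states the results. Section 4 evaluates them in two models. Section 5 discusses their scope. The proofs are in Appendix A.

## 2. The standard support vector machine and its certificates

Let $Y\in\{1,-1\}$ be the label. The vector $U=(1,X_1,\ldots,X_q)^T$ contains a fixed number of core features, and $Z\in\mathbf R^p$ contains $p=p_n\ge1$ additional features. Put $x=YU$ and $z=YZ$. Given $n$ independent observations, define
$$\widehat L(b,w)=\frac1n\sum_{i=1}^n(1-x_i^Tb-z_i^Tw)_+,\qquad F_n(b,w)=\widehat L(b,w)+\frac{\lambda_n}2\big(\|b^+\|^2+\|w\|^2\big),\tag{1}$$
where $b^+$ is $b$ without its intercept.

The *fit on* $J\subset\{1,\ldots,p\}$ minimizes $F_n$ with $w$ supported in $J$. Its slopes and its *slack sum* $n\widehat L$ are unique. The fit on $J=\emptyset$ is the *oracle fit*, with objective value $F_n^0$. The fit on all features is $(\hat b,\hat w)$, and $\widehat J$ is the support of $\hat w$.

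For $\alpha\in[0,1]^n$, write $\bar\alpha=n^{-1}\sum\alpha_i$, $x(\alpha)=n^{-1}\sum\alpha_ix_i$ and $z(\alpha)=n^{-1}\sum\alpha_iz_i$. The dual problem on $J$ maximizes
$$\bar\alpha-\frac{\|x(\alpha)^+\|^2+\|z(\alpha)_J\|^2}{2\lambda_n}$$
subject to $\sum\alpha_iY_i=0$. Let $D_J$ be its solution set. Given any fit $(b,w)$ on $J$, this set consists of the $\alpha\in[0,1]^n$ satisfying
$$\begin{gathered}x(\alpha)=\lambda_n(0,b^+),\qquad z(\alpha)_J=\lambda_nw_J,\\ \alpha_i=\mathbf 1(x_i^Tb+z_i^Tw<1)\quad\text{whenever }x_i^Tb+z_i^Tw\ne1.\end{gathered}\tag{2}$$

At the population level, let $b^*$ minimize $L(b)=\mathbb E(1-x^Tb)_+$. Set
$$L^*=L(b^*),\qquad T=x^Tb^*,\qquad \pi_0=\Pr(T=1),\qquad\pi_-=\Pr(T<1).$$
We call $\{T=1\}$ the margin. Let $G\sim N(0,1)$ be independent of $x$. A *certificate* is a measurable function $A=A(x,G)\in[0,1]$ with
$$A=\mathbf 1(T<1)\ \text{ off the margin},\qquad\mathbb E(Ax)=0.$$
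Every certificate has $\mathbb EA=\mathbb E\{A(1-T)\}=L^*$. The first constant is
$$\delta^*=\sup_{A}\frac{\{\mathbb E(AG)\}^2-\rho^2L^{*2}}{\mathbb EA^2},\tag{3}$$
where the supremum is over certificates. Here $\rho$ is the total signal in $Z$, defined in (A4) below. For pure noise, $\rho=0$.

The second constant is $R^*=\inf_b\max_{s\ge0}\Lambda(b,s)$, where
$$\Lambda(b,s)=-s\,\mathbb E[x^Tb;\,T<1]-\frac{\pi_-s^2}2-\mathbb E\Big[\log\big\{\Phi(x^Tb)+e^{sx^Tb+s^2/2}\Phi(-x^Tb-s)\big\};\,T=1\Big].\tag{4}$$
Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density.

## 3. Theoretical results

### 3.1 Notations and conditions

Let $I=\{i:T_i=1\}$. Let $V$ be the span of the support of $x$ given $T=1$, with $V=\{0\}$ if $\pi_0=0$, and let $P_V$ be the projection onto $V$. We abbreviate "with probability tending to one" as w.h.p. The letters $c,C$ denote positive constants that do not depend on $n$. All results assume the following conditions.

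(A1) The law of $(U,Y)$ is fixed, $\mathbb E\|U\|^2<\infty$, and $L$ has a unique minimizer.

(A2) For some $\tau>0$, there is a certificate $a(x)$, not depending on $G$, with $\tau\le a\le1-\tau$ on the margin.

(A3) Given $x$, the coordinates $z_j$ are independent, with variance one and nonrandom means $\mu_j$. For a constant $K$, $\mathbb E[\exp\{(z_j-\mu_j)^2/K^2\}\mid x]\le2$.

(A4) $\max_j|\mu_j|\to0$ and $\|\mu\|\to\rho<\infty$.

(A5) $\lambda_n>0$ and $\lambda_n\to0$.

Condition (A1) implies $\pi_->0$, since otherwise $2b^*$ would be another minimizer. Conditions (A3) and (A4) cover standardized noise features as well as many weak signals. Condition (A5) includes the choice $\lambda_n=1/n$ of Claeskens et al. (2008).

Condition (A2) is automatic if $\pi_0=0$. It is also automatic if $U$ takes finitely many values. In that case $L$ is polyhedral, so uniqueness puts $0$ in the interior of its subdifferential at $b^*$. This subdifferential consists of the vectors $-\mathbb E(a'x)$, where $0\le a'\le1$ and $a'=\mathbf 1(T<1)$ off the margin. Hence $\pi_0>0$ and $V=\mathbf R^{q+1}$. Let $a_0$ be the function of this form that equals $1/2$ on the margin. For small $t>0$, some $a'$ has $\mathbb E(a'x)=-t\mathbb E(a_0x)$, and $(a'+ta_0)/(1+t)$ verifies (A2).

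Uniqueness is itself generic when the finitely many values of $U$ span $\mathbf R^{q+1}$ and each occurs with both labels. Its failure requires two vertices of the arrangement $\{u^Tb=\pm1\}$ to have equal risk, which is a nontrivial linear equation in the cell probabilities.

For pure noise, both constants are positive exactly when $\pi_0>0$. For $\delta^*$, use the certificate $a+\tau\,\mathrm{sign}(G)\mathbf 1(T=1)$. For $R^*$, see the proof of Theorem 6.

### 3.2 The oracle fit

By (2), the SVM ignores $Z$ exactly when some $\alpha\in D_\emptyset$ has $z(\alpha)=0$. If $D_\emptyset$ is a single point, this would be a coincidence. An atom on the margin instead leaves about $\pi_0n$ dual weights free. The first lemma shows that they can follow any interior certificate.

**Lemma 1** *Suppose $\pi_0>0$. Let $A$ be a certificate with $2\sigma\le A\le1-2\sigma$ on the margin, where $\sigma>0$. Let $g_i$ be independent standard normal variables, independent of the data, and put $A_i=A(x_i,g_i)$. Then w.h.p. there is $\alpha\in D_\emptyset$ with $\sigma\le\alpha_i\le1-\sigma$ on $I$ and*
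$$\max_{i\in I}|\alpha_i-A_i|+\frac1n\sum_{i=1}^n|\alpha_i-A_i|=o_p(1).$$

Such weights make the objective grow linearly. Take $\alpha\in D_\emptyset$ and put $d_i=x_i^Tb+z_i^Tw$. Using $(1-t)_+\ge\alpha_i(1-t)$ off $I$, and retaining the difference of the two sides on $I$, strong duality gives
$$F_n(b^*+b,w)-F_n^0\ \ge\ -z(\alpha)^Tw+\frac1n\sum_{i\in I}\{(-d_i)_++\alpha_id_i\}.\tag{5}$$
Each summand is at least $\min(\alpha_i,1-\alpha_i)|d_i|$.

### 3.3 The number of features used when $p$ is proportional to $n$

In this section $p/n\to\delta\in[0,\infty)$. The intuition for (3) is as follows. Weights chosen independently of $Z$ leave a residual $z(\alpha)$ of length about $(\delta\mathbb EA^2+\rho^2L^{*2})^{1/2}$. Adapting the free weights to $Z$ shortens it by $\mathbb E(AG)$. Below $\delta^*$ the entire residual can be removed.

**Lemma 2** *If $\delta<\delta^*$, then w.h.p., for all $b$ and $w$,*
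$$F_n(b^*+b,w)\ge F_n^0+c(\|P_Vb\|+\|w\|).$$

Above the threshold, the additional features change the fit by a nonvanishing amount.

**Lemma 3** *If $\delta>\delta^*$, then w.h.p. $\widehat L(\hat b,\hat w)\le L^*-c$ and $\|\hat w\|\ge c$.*

Lemma 3 does not yet count the features. If $Z$ is discrete, a subset of its coordinates might create new ties on the margin, and these might eliminate the other coordinates. The next lemma rules out such an intermediate phase.

**Lemma 4** *If $\delta>\max(\delta^*,0)$, then $|\widehat J|/p\to1$ in probability. If also the conditional laws of the $z_j$ have no atoms, then w.h.p. $|\widehat J|=p$.*

Together, Lemmas 2 and 4 give the first main result.

**Theorem 5** *Assume (A1)–(A5) and $p/n\to\delta<\infty$.*

*(i) If $\delta<\delta^*$, then $\Pr(\hat w=0)\to1$. If also $V=\mathbf R^{q+1}$, in particular if $U$ takes finitely many values, then*
$$\Pr\{(\hat b,\hat w)=(b^*,0)\}\to1.$$

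*(ii) If $\delta>\max(\delta^*,0)$, then $|\widehat J|/p\to1$ in probability.*

When $\pi_0=0$ we have $\delta^*\le0$, so part (ii) confirms the usual belief at every $\delta>0$.

Exact recovery is also stable under perturbation. Suppose that $V=\mathbf R^{q+1}$ and $\delta<\delta^*$, and perturb the $x_i$ by vectors of average length $s$. The objective at $(b,w)$ changes by at most $s\|b\|$. For $s\le c/2$, Lemma 2 places every perturbed solution within $4s\|b^*\|/c$ of $(b^*,0)$.

### 3.4 Exact fits over a diverging model space

We now allow much larger $p$ and consider all sets $J$ with $|J|\le M_n$, where $M_n\ge1$. We assume
$$\mu=0,\qquad\log p=o(n),\qquad p/M_n\to\infty,\qquad M_n\log(p/M_n)/n\to R<\infty.\tag{6}$$
Any one of these models is small compared with $n$, but there are about $e^{nR}$ of them. The constant $R^*$ is the exponential cost of finding a combination of noise features along which the oracle objective decreases.

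**Theorem 6** *Assume (A1)–(A5) and (6).*

*(i) If $R<R^*$, then w.h.p. $F_n(b,w)\ge F_n^0+c\|w\|$ for all $b$ and all $M_n$-sparse $w$. Consequently, every fit with $|J|\le M_n$ has $w=0$ and exactly the slack sum of the oracle fit.*

*(ii) If $R>R^*$, then w.h.p. some fit with $|J|\le M_n$ has slack sum at most $n(L^*-c)$, whereas the oracle slack sum is $n\{L^*+o_p(1)\}$.*

The model in part (ii) is constructed by one sequential pass through the features. The construction discretizes the entropy-minimizing drift of Föllmer (1985) and Boué and Dupuis (1998). Venkataramanan et al. (2014) used a related successive selection of Gaussian columns for squared-error compression.

### 3.5 Application to information criteria

Suppose that $\mu=0$ and $b_j^*\ne0$ for $1\le j\le q$. By Jensen's inequality, $(b^*,0)$ minimizes the full population hinge risk, so the true model $S^*$ consists of the core features. Let $\widehat S$ minimize
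$$\mathrm{SVMIC}(S)=(\text{slack sum of the SVM on }S)+\nu_n|S|$$
over models containing any subset of the core features and at most $M_n$ additional features. The criterion $\mathrm{SVMIC}_L$ has $\nu_n=\log n$. The criterion $\mathrm{SVMIC}_H$ of Zhang et al. (2016) has $\nu_n/\log n\to\infty$.

**Corollary 7** *Assume (A1)–(A5) and (6). If $R<R^*$, then $\Pr(\widehat S=S^*)\to1$ for every sequence $0<\nu_n=o(n)$. If $R>R^*$ and $0<\nu_n=o\{\log(p/M_n)\}$, then $\Pr(\widehat S=S^*)\to0$.*

Below $R^*$ the penalty only has to break ties. For example, let $\pi_0>0$, $\log p\sim n^\gamma$ with $0<\gamma<1$, and $M_n\sim Rn^{1-\gamma}$. Then the original criterion $\mathrm{SVMIC}_L$ is consistent if $R<R^*$ and inconsistent if $R>R^*$.

## 4. Examples

Fix $0<\epsilon<1/2$ and consider two models for the core features.

- Model 1 (a binary marker): the classes are balanced, $q=1$, and $X_1$ is the label flipped independently with probability $\epsilon$. Here $b^*=(0,1)^T$.
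- Model 2 (unbalanced classes): $q=0$ and $\Pr(Y=-1)=\epsilon$. Here $b^*=1$.

Both have $\pi_0=1-\epsilon$, $\pi_-=\epsilon$ and $L^*=2\epsilon$. A certificate must have mean $\epsilon/(1-\epsilon)$ in each margin cell. Averaging over the cells shows that, when $\delta^*$ is positive,
$$\delta^*=\sup\left\{\frac{(1-\epsilon)^2\{\mathbb E[Gh(G)]\}^2-4\epsilon^2\rho^2}{\epsilon+(1-\epsilon)\mathbb Eh(G)^2}:\ 0\le h\le1,\ \mathbb Eh(G)=\frac\epsilon{1-\epsilon}\right\}.$$
The numerator is maximized by the indicator of a half-line. Put $\kappa_\epsilon=(1-\epsilon)\phi[\Phi^{-1}\{\epsilon/(1-\epsilon)\}]$. Then $\delta^*>0$ exactly when $\rho<\kappa_\epsilon/(2\epsilon)$, and in that case
$$\frac{\kappa_\epsilon^2-4\epsilon^2\rho^2}{2\epsilon}\le\delta^*\le\frac{(1-\epsilon)(\kappa_\epsilon^2-4\epsilon^2\rho^2)}{\epsilon}.$$
Convexity in $b$ and symmetry reduce the second constant to
$$R^*=\inf_{m\in\mathbf R}\max_{s\ge0}\Big[\epsilon sm-\frac{\epsilon s^2}2-(1-\epsilon)\log\{\Phi(m)+e^{sm+s^2/2}\Phi(-m-s)\}\Big].$$

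For $\epsilon=0.1$ and $\rho=0$, these formulas give $\delta^*\approx0.155$ and $R^*\approx0.107$. Thus, given a marker that is correct nine times in ten and $0.14n$ noise features, the standard SVM returns $(0,1,0,\ldots,0)$ w.h.p.

The same mechanism discards information. For $\epsilon=0.1$, the threshold stays positive for $\rho<0.85$. In Model 2 with Gaussian $Z$, which is linear discriminant analysis, the SVM is then exactly constant below $\delta^*$, even if the Bayes rule depends on every feature.

## 5. Discussion

We have shown that the number of features used by the standard SVM is governed by the freedom in its dual weights. An atom on the margin provides enough freedom to eliminate a linear number of features in one fit. It also eliminates every set of noise features up to the size determined by $R^*$. These results complement the bounded-density theory of Zhang et al. (2016), where $\pi_0=0$ and both constants vanish for pure noise.

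Several questions remain. The critical cases $\delta=\delta^*$ and $R=R^*$ are not covered, and we have not quantified the width of the transitions in finite samples. The number of core features is fixed. The sharp constants rely on conditional independence of the additional features, so linkage between genetic markers would need further analysis. Finally, Theorem 6 treats $M_n=o(p)$, and the threshold for $M_n$ proportional to $p$ is not determined here.

## Appendix A.

We first prove four auxiliary lemmas and then the results of Section 3.

Let $\mathbf Z$ have rows $z_i^T$, and let $\Xi$ have rows $(z_i-\mu)^T$. Given the $x_i$, an $n\times d$ submatrix of $\Xi$ has norm at most $C(\sqrt n+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence there is a constant $B$ such that w.h.p.
$$\max(\|\Xi w\|,\|\mathbf Zw\|)\le B\sqrt n\,\|w\|.\tag{7}$$
This holds for all $w$ when $p=O(n)$. By a union bound, it holds for all $M_n$-sparse $w$ under (6). Define
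$$N(b,w)=\frac1n\sum_{i\in I}|x_i^Tb+z_i^Tw|=N(P_Vb,w).$$

**Lemma 8** *Let $1\le k\le p$, $k\log(ep/k)=o(n)$ and $\sqrt k\max_j|\mu_j|\to0$. The following hold w.h.p., uniformly over $k$-sparse $w$.*

*(a) If $\pi_0>0$, then $N(b,w)\ge c_0(\|b\|+\|w\|)$ for all $b\in V$, where $c_0>0$ does not depend on $k$.*

*(b) $\widehat L(b,w)\ge\min\{L(b),3/2\}-o_p(1)$ uniformly in $b$. Outside a fixed ball, $\widehat L(b,w)\ge c\|(b,w)\|$.*

*For $w=0$, no condition on $k$ or $p$ is needed.*

**Proof.** The $k$-sparse unit vectors have a supportwise $1/2$-net of size at most $(5ep/k)^k$. Apply symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the sub-Gaussian maximal inequality. On any fixed ball, $N$ and $\widehat L$ then differ from their expectations by $O_p(\sqrt{k\log(ep/k)/n})$, uniformly over sparse $w$. Since $|\mu^Tw|=o(1)\|w\|$, we may replace $z^Tw$ by $\zeta=(z-\mu)^Tw$ in these expectations.

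The second and fourth moment bounds give $\mathbb E(|\zeta|\mid x)\ge c\|w\|$. Jensen's inequality and the triangle inequality give
$$\mathbb E(|x^Tb+\zeta|\mid x)\ge\max\{|x^Tb|,\ c\|w\|-|x^Tb|\}\ge(|x^Tb|+c\|w\|)/3.$$
Since $b\mapsto\mathbb E[|x^Tb|;T=1]$ is a norm on $V$, homogeneity proves (a).

Similarly,
$$\mathbb E(1-x^Tb-\zeta)_+\ge\max\{L(b),\ c\|w\|-\mathbb E|1-x^Tb|\}.$$
The convex function $L$ is coercive by (A1). The right side is therefore at least $2$ on a sphere of some fixed radius $r_0$. Uniform convergence proves (b) inside this sphere and gives $\widehat L\ge3/2$ on it. Since $\widehat L(0,0)=1$, convexity along rays gives $\widehat L(b,w)\ge1+\|(b,w)\|/(2r_0)$ outside it. ∎

Since $L^*\le1$ and $F_n(b^*,0)\to L^*$, part (b) shows that every oracle fit converges to $b^*$ in probability. Its objective value and average slack both converge to $L^*$.

Call a unit vector *$(k,r)$-spread* if its distance from the $k$-sparse vectors is at least $r$. The next two lemmas use the compressible–incompressible method of Rudelson and Vershynin (2008). Lemma 10 is a shifted version of an $\ell_1$ embedding bound; compare Litvak et al. (2005).

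**Lemma 9** *Fix $\gamma,r,B,C_0>0$. There are constants $t>0$ and $k$ with the following property. Let $W$ have $m\le Bn$ rows and independent standardized entries satisfying the tail bound in (A3). Let $E,F$ be fixed subspaces of its domain and codomain, with $\dim E+\dim F\le m-\gamma n$. Then*
$$\Pr\big\{\|W\|\le B\sqrt n,\ \operatorname{dist}(Wv,F)\le t\sqrt n\text{ for some $(k,r)$-spread }v\in E\big\}\le e^{-C_0n}.$$

**Proof.** Take $t\le1$ and $k=\lceil t^{-2}\rceil$. Constants in this proof do not depend on $t$. After its $k$ largest coordinates are removed, a spread vector has norm at least $r$ and entries of size at most $t$. By the Berry–Esseen theorem, each coordinate of $Wv$ lies in any interval of length $t$ with probability at most $Ct$. Thus, for fixed $f$,
$$\mathbb E\exp(-\|Wv-f\|^2/t^2)\le(Ct)^m,\qquad\Pr\{\|Wv-f\|\le(B+2)t\sqrt n\}\le C^nt^m.$$

Choose a $t$-net within the spread vectors of $E$, and a $t\sqrt n$-net of the ball of radius $(B+1)\sqrt n$ in $F$. There are at most $C^nt^{-\dim E-\dim F}$ pairs. On the event in the lemma, some pair has $\|Wv-f\|\le(B+2)t\sqrt n$. The event thus has probability at most $C^nt^{\gamma n}$. Take $t$ small. ∎

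**Lemma 10** *If $p/n\to\delta<\pi_0$, then w.h.p. $N(b,w)\ge c(\|b\|+\|w\|)$ for all $b\in V$ and $w\in\mathbf R^p$.*

**Proof.** Let $\|w\|=1$, $r=\min\{1/2,c_0/(4B)\}$ and $\gamma=(\pi_0-\delta)/4$. Take $t,k$ from Lemma 9 with $C_0=1$. If $w$ is not spread, Lemma 8(a) and (7) give $N(b,w)\ge c_0/2-Br\ge c_0/4$.

For spread $w$, condition on the $x_i$, with $|I|\ge(\pi_0-\gamma)n$. Apply Lemma 9 to every set of $|I|-\lceil\gamma n\rceil$ rows of $\Xi$ indexed within $I$. Take $E=\mathbf R^p$, and let $F$ be spanned by the constant vector and the $q+1$ columns formed by the $x_i$. There are at most $2^n$ row sets.

Hence w.h.p. the vector $(x_i^Tb+z_i^Tw)_{i\in I}$ retains norm at least $t\sqrt n$ after its $\lceil\gamma n\rceil$ largest entries in absolute value are removed. That remaining norm is at most $nN(b,w)/\sqrt{\gamma n}$. So $N(b,w)\ge t\sqrt\gamma$.

We have proved $N(b,w)\ge c\|w\|$. Combine this with $N(b,w)\ge c_0\|b\|-B\|w\|$. ∎

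**Lemma 11** *Suppose $p/n\to\delta<\infty$. Let $\mathcal K\subset[0,1]^n$ be a nonempty compact convex set determined by the $x_i$. For an independent standard normal vector $g$, put*
$$Q=\min_{\alpha\in\mathcal K}\|z(\alpha)\|,\qquad Q'=\min_{\alpha\in\mathcal K}\Big\{\big(\delta\|\alpha\|^2/n+\rho^2\bar\alpha^2\big)^{1/2}-g^T\alpha/n\Big\}_+.$$
*If $Q'=o_p(1)$, then $Q=o_p(1)$. If $Q'\ge c$ w.h.p., then $Q\ge c/2$ w.h.p.*

**Proof.** We condition on the $x_i$. All bounds are uniform in them.

Step 1: Suppose that $\Xi$ is Gaussian. We use the convex form of the comparison theorem of Gordon (1988), given by Thrampoulidis et al. (2014, Theorem II.1 and equation (21)). For compact convex domains and a continuous convex–concave $\psi$, let
$$P=\min_\alpha\max_w\{\alpha^T\Xi w+\psi\},\qquad P'=\min_\alpha\max_w\{\|\alpha\|h^Tw-\|w\|g^T\alpha+\psi\},$$
where $g,h$ are independent standard normal vectors. The theorem states that $\Pr(P<t)\le2\Pr(P'\le t)$ and $\Pr(P>t)\le2\Pr(P'\ge t)$.

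Take $\alpha\in\mathcal K$, $\|w\|\le1$ and $\psi=n\bar\alpha\mu^Tw$. Then $P=nQ$. Maximizing over $w$, and using $\|h\|^2/n\to\delta$ and $h^T\mu/\sqrt n\to0$, gives $P'/n=Q'+o_p(1)$. Thus $Q=o_p(1)$ in the first case, and $Q\ge c-o_p(1)$ in the second.

Step 2: It remains to show that replacing $\Xi$ by a Gaussian matrix changes $\mathbb Ef(Q^2)$ by $o(1)$, for every bounded $f$ with three bounded derivatives. We follow the Lindeberg argument of Korada and Montanari (2011).

Let $\mathcal N$ be an $\varepsilon\sqrt n$-net of $\mathcal K$ of size at most $(3/\varepsilon)^n$. Put $r_j(\alpha)=\sqrt n\,z(\alpha)_j$ and
$$\Theta=-\frac1{\beta n}\log\sum_{\alpha\in\mathcal N}\exp\Big\{-\beta\sum_jr_j(\alpha)^2\Big\}.$$
On (7), $|\Theta-Q^2|\le2B^2\varepsilon+\beta^{-1}\log(3/\varepsilon)$. Write $\langle\cdot\rangle$ for the average with these exponential weights. Since $\partial r_j/\partial\Xi_{ij}=\alpha_i/\sqrt n$, differentiation gives
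$$|\partial_{ij}^l\Theta|\le C_\beta n^{-1-l/2}\langle1+|r_j|^l\rangle\quad(l=1,2,3),\qquad|\partial_{ij}^3f(\Theta)|\le Cn^{-5/2}\langle1+|r_j|^3\rangle.$$

Let $\langle\cdot\rangle_j$ omit $r_j^2$ from the exponent. As $|r_j|^3$ and $e^{-\beta r_j^2}$ are oppositely ordered, $\langle|r_j|^3\rangle\le\langle|r_j|^3\rangle_j$. The latter weights are independent of column $j$. If $\Xi_{ij}$ is set to $u$, it follows that
$$\mathbb E\langle|r_j|^3\rangle\le C(1+n^{3/2}|\mu_j|^3+|u|^3).$$
Replace the entries one at a time. The first two Taylor terms have equal expectations, so the total change in $\mathbb Ef(\Theta)$ is at most
$$C\Big(pn^{-3/2}+\sum_j|\mu_j|^3\Big)\to0.$$
Finally let $\beta\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Lemma 1.** Let $\tilde b$ be an oracle fit and take $\tilde\alpha\in D_\emptyset$. By (2), $\tilde\alpha_i=A_i$ whenever $|T_i-1|>\|x_i\|\|\tilde b-b^*\|$. We have $\tilde b\to b^*$ in probability, and $\Pr(0<|T-1|\le\varepsilon\|x\|)\to0$ as $\varepsilon\to0$. So the equality fails at only $o_p(n)$ indices outside $I$.

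Let $\alpha'$ equal $\tilde\alpha$ off $I$ and $A_i$ on $I$. Put $e=x(\tilde\alpha)-x(\alpha')\in V$. By (2), $x(\tilde\alpha)=o_p(1)$. The law of large numbers and the Cauchy–Schwarz inequality give $x(\alpha')=\mathbb E(Ax)+o_p(1)$. Thus $e=o_p(1)$.

The matrix $\Gamma_n=n^{-1}\sum_{i\in I}x_ix_i^T/\|x_i\|$ converges to a positive definite operator on $V$. Set
$$\alpha_i=\alpha_i'+\mathbf 1(i\in I)\,x_i^T\Gamma_n^{-1}e/\|x_i\|.$$
This vector satisfies the stated bounds w.h.p., and $x(\alpha)=x(\tilde\alpha)$. The difference $\alpha-\tilde\alpha$ is supported on $I$, where $x_i^Tb^*=1$. Its average is therefore $\{x(\alpha)-x(\tilde\alpha)\}^Tb^*=0$. Hence $\alpha$ is dual feasible and has the same dual objective as $\tilde\alpha$. ∎

**Proof of Lemma 2.** By (3) and the symmetry of $G$, some certificate satisfies
$$\mathbb E(AG)>(\delta\mathbb EA^2+\rho^2L^{*2})^{1/2}.\tag{8}$$
Since $\mathbb E(AG)=\mathbb E[AG;T=1]\le(\pi_0\mathbb EA^2)^{1/2}$, we have $\delta<\pi_0$. Mixing $A$ with a small multiple of $a$ preserves (8) and makes Lemma 1 applicable for some $\sigma>0$.

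Let $\mathcal K=\{\alpha\in D_\emptyset:\sigma\le\alpha_i\le1-\sigma\text{ on }I\}$. It depends only on the $x_i$ and is nonempty w.h.p. Replace it by the cube when it is empty. The vector supplied by Lemma 1 satisfies, in probability,
$$\|\alpha\|^2/n\to\mathbb EA^2,\qquad\bar\alpha\to L^*,\qquad g^T\alpha/n\to\mathbb E(AG).$$
Thus $Q'=0$ w.h.p., and Lemma 11 gives $Q=o_p(1)$. Use a vector attaining $Q$ in (5):
$$F_n(b^*+b,w)-F_n^0\ge\sigma N(b,w)-Q\|w\|.$$
Lemma 10 completes the proof. ∎

**Proof of Lemma 3.** Consider all joint laws of $(x,G,\alpha)$ with the prescribed law of $(x,G)$ and with $\alpha\in[0,1]$. Define
$$m(\eta)=\min\Big\{\big(\delta\mathbb E\alpha^2+\rho^2(\mathbb E\alpha)^2\big)^{1/2}-\mathbb E(\alpha G):\ \|\mathbb E(\alpha x)\|\le\eta,\ \mathbb E\alpha\ge L^*-\eta\Big\}.$$
These laws form a weakly compact set. The displayed moments are continuous on it by uniform integrability. Thus the minimum is attained, and $m(\eta)\to m(0)$ as $\eta\downarrow0$.

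At $\eta=0$, the constraints give $L^*\le\mathbb E\alpha=\mathbb E\{\alpha(1-T)\}\le L^*$. This forces $\alpha=\mathbf 1(T<1)$ off the margin. Then $\mathbb E(\alpha\mid x,G)$ is a certificate with no larger objective. Since $\delta>\delta^*$, we obtain $m(0)>0$. Fix $\eta>0$ with $m(\eta)>0$.

Take $\mathcal K=\{\alpha\in[0,1]^n:\|x(\alpha)\|\le\eta,\ \bar\alpha\ge L^*-\eta\}$. Almost surely it contains $(a(x_i))_i$ for large $n$, and the empirical law of $(x_i,g_i)$ converges weakly with its second moments. For any choices $\alpha\in\mathcal K$, each subsequential limit of the empirical law of $(x_i,g_i,\alpha_i)$ is feasible for $m(\eta)$, and the displayed moments converge along that subsequence. Hence $\liminf Q'\ge m(\eta)$. By Lemma 11, w.h.p. $\|z(\alpha)\|\ge m(\eta)/4$ throughout $\mathcal K$.

Now let $\alpha$ be a dual solution for the full fit. Since $F_n(\hat b,\hat w)\le1$, equation (2) gives $\|x(\alpha)\|^2+\|z(\alpha)\|^2\le2\lambda_n\to0$. Therefore w.h.p. $\bar\alpha<L^*-\eta$. Again by (2),
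$$\widehat L(\hat b,\hat w)=\bar\alpha-\lambda_n(\|\hat b^+\|^2+\|\hat w\|^2)<L^*-\eta.\tag{9}$$
Lemma 8(b) gives $\widehat L(\hat b,0)\ge L^*-o_p(1)$. The Lipschitz property of the hinge loss and (7) now give $\|\hat w\|\ge\eta/(2B)$ w.h.p. ∎

**Proof of Lemma 4.** Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon\delta/4$. We show in three steps that w.h.p. fewer than $\varepsilon p$ coordinates of $\hat w$ vanish.

Step 1: We show that w.h.p. $\dim\operatorname{span}D_{\widehat J}\le\gamma n+1$. By (9) and Lemma 8(b), $|\widehat J|>k$ w.h.p. for every fixed $k$.

Fix $J$ with $|J|>k$, and write $\tilde x_i=(x_i,z_{i,J})$. Fix disjoint sets $I_1,I_2\subset\{1,\ldots,n\}$ with $|I_2|\ge\gamma n$. Consider the event that both of the following hold:

- The rows $\tilde x_i$ indexed by $I_2$ lie in the span of those indexed by $I_1$.
- Some $\theta$, with all its $J$-coordinates nonzero, satisfies $\tilde x_i^T\theta=1$ on $I_1\cup I_2$.

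Condition on all the $x_i$ and on the rows in $I_1$. Choose $\theta^0$, with all $J$-coordinates nonzero, solving the equations on $I_1$. If none exists, the event is impossible. On the event, $\theta-\theta^0$ is orthogonal to the span, so $\tilde x_i^T\theta^0=1$ on $I_2$ as well.

Unit variance and a bounded fourth moment imply that every conditional atom of $z_j$ has mass at most $1-c$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds every atom of a sum of at least $k$ independent variables with this property by $C/\sqrt k$. Our event therefore has probability at most $(C/\sqrt k)^{\gamma n}$. There are at most $2^p3^n$ triples $(J,I_1,I_2)$. For large fixed $k$, w.h.p. none of these events occurs.

Apply this with $J=\widehat J$, taking $I_1$ to index a basis of the rows with fitted margin one. The space of linear relations among those rows has dimension less than $\gamma n$. By (2), the difference of any two elements of $D_{\widehat J}$ is such a relation. This proves the claim.

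Step 2: Let $\alpha$ be a dual solution of the full fit. It is nonzero because $\hat w\ne0$. We show that $u=\alpha/\|\alpha\|$ is w.h.p. $(k,r)$-spread for every fixed $k$, with $r$ independent of $k$.

By (9), (2) and Lemma 3,
$$\|\alpha\|_1\ge n\lambda_n\|\hat w\|^2=\|\hat w\|\,\|\mathbf Z^T\alpha\|\ge c\|\mathbf Z^T\alpha\|.$$
Bernstein's inequality and a union bound give $\max_{i,l}|z_i^Tz_l/n-\delta\mathbf 1(i=l)|=o_p(1)$. Hence w.h.p. $\|\mathbf Z^Tu'\|\ge\sqrt{\delta n}\,\|u'\|/2$ for all $k$-sparse $u'$. If $u$ were not spread and $r\le1/2$, we would have
$$\sqrt k+r\sqrt n\ge\|u\|_1\ge c(\sqrt\delta/4-Br)\sqrt n.$$
For a small constant $r$, this fails for all large $n$.

Step 3: Fix $J$ with $m=p-|J|\ge\varepsilon p$. Condition on the $x_i$ and the columns in $J$. This fixes $E=\operatorname{span}D_J$. By Step 1, we need only consider $\dim E\le\gamma n+1$.

If $\widehat J=J$, then (2) shows that $u\in E$ and $\mathbf Z_{J^c}^Tu=0$. Thus $\Xi_{J^c}^Tu$ belongs to $F=\operatorname{span}(\mu_{J^c})$. For large $n$, $\dim E+\dim F\le m-\gamma n$. Apply Lemma 9 to $\Xi_{J^c}^T$, with $r$ from Step 2 and $C_0=\delta+1$, enlarging its constant $B$ if necessary. Summing over $J$ gives probability at most $2^pe^{-(\delta+1)n}+o(1)\to0$.

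Finally, suppose that the conditional laws have no atoms. The events in Step 1 have probability zero whenever $J$ and $I_2$ are nonempty. On $\widehat J=J\ne\emptyset$, the set $D_J$ is therefore almost surely a single nonzero vector. It is determined by the $x_i$ and the columns in $J$. Any other column is orthogonal to it with conditional probability zero. Lemma 3 then gives $|\widehat J|=p$ w.h.p. ∎

**Proof of Theorem 5.** Since $F_n(\hat b,\hat w)\le F_n^0$, Lemma 2 forces $\hat w=0$ and $P_V(\hat b-b^*)=0$. Part (ii) is Lemma 4. ∎

**Proof of Theorem 6.** Write $M=M_n$. By (6), $M=o(n)$. Define
$$\chi(x,b,y)=-a(x)y+\mathbf 1(T=1)\{(-x^Tb-y)_++a(x)(x^Tb+y)\},$$
$$\Delta(b,w)=\frac1n\sum_i\chi(x_i,b,z_i^Tw).$$
The function $\chi$ is convex and 1-Lipschitz in $y$, and positively homogeneous in $(b,y)$. It depends on $b$ only through $P_Vb$. Gaussian integration and $\mathbb E(ax)=0$ give
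$$\Lambda(b,s)=-\mathbb E\log\mathbb E_G\,e^{-s\chi(x,b,G)}.$$
In particular, $\Lambda(b,0)=0$, $\partial_s^2\Lambda\le-\pi_-$ and $\partial_s\Lambda(b,0)\ge\tau\pi_0\sqrt{2/\pi}$. Gaussian concentration gives $\Lambda(b,s)\ge s\,\partial_s\Lambda(b,0)-s^2/2$, so $R^*\ge\tau^2\pi_0^2/\pi$. If $\pi_0=0$, then $\Lambda=-\pi_-s^2/2$ and $R^*=0$.

*Part (i).* Here $\pi_0>0$. For $M$-sparse $w$, we have $\Delta\ge\tau N-B\|w\|$. Apply Lemma 1 with $A=a$. Then (5) and (7) give, uniformly,
$$F_n(b^*+b,w)-F_n^0\ge\Delta-o_p(1)(N+\|w\|)\ge\{1-o_p(1)\}\Delta-o_p(1)\|w\|.$$
It suffices to prove that w.h.p. $\Delta(b,w)\ge c\|w\|$ for all $b\in V$ and all $M$-sparse $w$.

Step 1: Choose $k\to\infty$ with $k\le p$ and $k\log p=o(n)$. Split $w=w'+w''$, where $w'$ retains the $k$ largest coordinates in absolute value. For any fixed bounded function $h$, the sub-Gaussian maximal inequality gives, uniformly in $w'$,
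$$\Big|\frac1n\sum_ih(x_i)z_i^Tw'\Big|\le O_p\big(\sqrt{k\log(p)/n}\big)\|w'\|=o_p(1)\|w'\|.\tag{10}$$
Taking $h=a$ and using Lemma 8(a), we get $\Delta(b,w)\ge\tau c_0\|w'\|/2-B\|w''\|$. This settles the case $\|w''\|\le r\|w'\|$, where $r=\tau c_0/(4B)$.

In the remaining case, rescale $(b,w)$ so that
$$\|w''\|=1,\qquad\|w'\|\le1/r,\qquad\|w''\|_\infty\le1/(r\sqrt k).$$
Let $\mathcal W$ be the set of these pairs $(w',w'')$. On $\mathcal W$ we have $\Delta\ge\tau c_0\|b\|-C$, so only bounded $b$ matter. Also, $\Delta$ is Lipschitz in $b$ with constant $n^{-1}\sum\|x_i\|$. By compactness, it is enough to prove $\inf_{\mathcal W}\Delta(b,w)\ge c(b)>0$ w.h.p. for each fixed $b$.

Step 2: Fix $b$. Choose $s>0$ with $\Lambda(b,s)=R+3\kappa$ for some $\kappa>0$. Put
$$v(x,y)=-\log\mathbb E_G\,e^{-s\chi(x,b,y+G)}.$$
This function is smooth and $s$-Lipschitz in $y$. It is convex in $y$ because convolution preserves log-concavity (Prékopa, 1973).

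Given $x$, the variable $z^Tw''$ is independent of $z^Tw'$ and uniformly sub-Gaussian. Its Kolmogorov distance from $G$ is $o(1)$ by Berry–Esseen. For an $s$-Lipschitz function $f$, subtracting $f(0)$ and integrating by parts therefore gives
$$\mathbb E(e^{-f(z^Tw'')}\mid x)\le\{1+o(1)\}\,\mathbb Ee^{-f(G)},$$
uniformly in $f$, $x$ and $\mathcal W$. Using $v(x,y)\ge v(x,0)+v_y(x,0)y$, we obtain
$$\mathbb E\big[\exp\{-s\chi(x,b,z^Tw)+v_y(x,0)z^Tw'\}\,\big|\,x\big]\le\{1+o(1)\}e^{-v(x,0)}.$$

W.h.p. $n^{-1}\sum v(x_i,0)\ge R+2\kappa$. Given such $x_i$, Markov's inequality yields
$$\Pr\Big\{s\Delta(b,w)-\frac1n\sum_iv_y(x_i,0)z_i^Tw'\le\kappa\Big\}\le e^{-n(R+\kappa)+o(n)}.$$
Take an $\varepsilon$-net within $\mathcal W$ for each pair of supports. Their total size is at most $\binom pM(C/\varepsilon)^M=e^{nR+o(n)}$. A union bound and (10) give $\Delta\ge\kappa/(2s)$ on the nets w.h.p. By (7), $\Delta\ge\kappa/(2s)-B\varepsilon$ throughout $\mathcal W$. Taking $\varepsilon$ small proves part (i).

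*Part (ii).* Choose $b$ with $\max_s\Lambda(b,s)<R$, and write $\Lambda(s)=\Lambda(b,s)$. Its derivative vanishes at its maximizer. By strict concavity, a slightly larger $s$ satisfies
$$\Lambda'(s)<0,\qquad R_1:=\Lambda(s)-s\Lambda'(s)<R.$$
Fix a small $\eta>0$ with $(1-\eta)R>R_1$.

Step 1: For $0\le t<1$, put $\chi_t=\chi(x,b,y+\sqrt{1-t}\,G)$ and define
$$v(t,y)=-\log\mathbb E_Ge^{-s\chi_t},\qquad f(t,y)=\frac{\mathbb E_G(\chi_te^{-s\chi_t})}{\mathbb E_Ge^{-s\chi_t}},\qquad u=-v_y.$$
We suppress their dependence on $x$. With $\mathcal L=\partial_t+u\partial_y+\frac12\partial_y^2$, the heat equation gives
$$\mathcal Lv=-u^2/2,\qquad\mathcal Lf=0.\tag{11}$$
The difference $v-sf$ is a relative entropy, so it is nonnegative. We have $|u|\le s$, with $u=s$ when $T<1$. Also $|f(t,y)-\chi(x,b,y)|\le C\sqrt{1-t}$, where $C$ does not depend on $\eta$.

For $t\le1-\eta/2$, the derivatives of $v$ and $f$ of orders one to three are bounded uniformly in $x$ and $y$. To see this at a point $y_0$, subtract the constant $\chi(x,b,y_0)$, differentiate the Gaussian kernel, and use the Lipschitz bound on $\chi$.

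Step 2: Condition on the $x_i$, with at least $\pi_-n/2$ indices having $T_i<1$. Start from $t=0$, $w=0$ and $y_i=0$. While $t<1-\eta$, evaluate the functions of Step 1 at $(t,x_i,y_i)$ and set
$$\ell=\log(p/M),\qquad h=2(1-\eta)\ell\Big/\sum_iu_i^2.$$
Then $h\asymp\ell/n$ uniformly, so $h\to0$ and $nh\to\infty$.

Call a column $\zeta$ of $\mathbf Z$ *good* if $n^{-1}\sum|\zeta_i|^3\le C$ and, for both $\psi=v$ and $\psi=f$,
$$\Big|\frac1n\sum_i\psi_{y,i}(\zeta_i-\sqrt h\,u_i)\Big|\le\varepsilon_n\sqrt h,\qquad\Big|\frac1n\sum_i\psi_{yy,i}(\zeta_i^2-1)\Big|\le\varepsilon_n.\tag{12}$$
Here $C$ is large, and $\varepsilon_n\to0$ is chosen with $\varepsilon_n\gg\sqrt{\ell/n}+\ell^{-1/2}$.

Tilt the law of an unexamined column by $\exp(\sqrt h\sum u_i\zeta_i)$. Its coordinates remain independent, with means $\sqrt h\,u_i+O(h)$, second moments $1+O(\sqrt h)$ and bounded sixth moments. By Chebyshev's inequality, it is good with tilted probability at least $1/2$. On this event, (12) with $\psi=v$ shows that the log likelihood ratio is
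$$\frac h2\sum_iu_i^2+o(nh)=\{1-\eta+o(1)\}\ell.$$
Under the original law, each unexamined column is therefore good with conditional probability at least $e^{-(1-\eta/2)\ell}$.

Examine new columns until a good one, say column $j$, appears. Set $w_j=\sqrt h$, add $\sqrt h\,z_{ij}$ to each $y_i$, and add $h$ to $t$. Repeat, for at most $M$ steps. The expected number of columns examined is at most $Me^{(1-\eta/2)\ell}=o(p)$. Thus w.h.p. the columns are not exhausted.

Step 3: By Taylor's formula and (12), one step changes the sample average of $\psi$ by $h$ times the sample average of $\mathcal L\psi$, plus a uniform $o(h)$. Total time is at most one. By (11), the sample averages after $m$ steps are
$$\bar f=\Lambda'(s)+o_p(1),\qquad\bar v=\Lambda(s)-m(1-\eta)\ell/n+o_p(1).$$
Since $\bar v-s\bar f\ge0$, we have $m(1-\eta)\ell/n\le R_1+o_p(1)$. Hence w.h.p. time $1-\eta$ is reached in fewer than $M$ steps. The resulting $w$ is $M$-sparse, with $\|w\|\le1$ and $y_i=z_i^Tw$. For sufficiently small $\eta$, w.h.p.
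$$\Delta(b,w)\le\Lambda'(s)+C\sqrt\eta+o_p(1)\le-c.$$

Put $d_i=x_i^Tb+z_i^Tw$. By (7), w.h.p. $n^{-1}\sum d_i^2\le C$. For $\varepsilon>0$,
$$\frac{(1-T_i-\varepsilon d_i)_+-(1-T_i)_+}{\varepsilon}\le\chi(x_i,b,y_i)-a(x_i)x_i^Tb+|d_i|\mathbf 1(0<|T_i-1|\le\varepsilon|d_i|).$$
The average of $a(x_i)x_i^Tb$ tends to zero. The last term is at most $|d_i|\mathbf 1(0<|T_i-1|\le\sqrt\varepsilon)+\sqrt\varepsilon\,d_i^2$. By Cauchy–Schwarz, its average is w.h.p. below $c/4$ for small fixed $\varepsilon$.

It follows that w.h.p. $F_n(b^*+\varepsilon b,\varepsilon w)\le L^*-c\varepsilon/2$. The fit on the support of $w$ has no larger objective, which proves part (ii). ∎

**Proof of Corollary 7.** Suppose $R<R^*$. By Theorem 6(i), w.h.p. every overfitted model has the oracle slack sum and a strictly larger penalty.

Now let $(b,w)$ be the fit of a model that omits a core feature. Coercivity and uniqueness give $L(b)\ge L^*+c$. Theorem 6(i), Lemma 8(b) and (7) imply, uniformly over these models,
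$$F_n(b,w)\ge L^*+\max\{c\|w\|,\ c-B\|w\|\}-o_p(1)\ge L^*+c'$$
w.h.p., for a constant $c'>0$.

Since $F_n(b,w)\le1$, Theorem 6(i) bounds $\|w\|$ by a constant. Then $\widehat L(b,0)\le1+B\|w\|$, and Lemma 8(b) bounds $\|b\|$. The quadratic term in (1) therefore tends to zero uniformly. Every underfitted slack sum exceeds the oracle slack sum by at least $c'n/2$ w.h.p., while the saving in penalty is at most $q\nu_n=o(n)$. This proves consistency.

If $R>R^*$, the model in Theorem 6(ii) lowers the slack sum by order $n$. Its additional penalty is at most $M_n\nu_n=o(n)$, so w.h.p. it is preferred to $S^*$. ∎
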